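# How Many Category Roles Does a Retailer Need? Sharp Profit Guarantees with Endogenous Store Traffic

Claude

*Autonomous unpublished manuscript*

Retailers often sort their categories into a few roles and give each role one pricing rule. We ask what this costs in the model of Fox, Postrel, and Semple (2009), where current prices determine future store traffic. We assume that in-store demand has no cross-category effects, that no category is sold below cost, and that traffic growth is nonincreasing and quasiconvex in prices. One category may be priced freely. If category demands are concave, the largest share of optimal long-run profit that $k\ge2$ roles can guarantee in every store is exactly $\cos^2(90^\circ/(2k-1))$. Two roles guarantee 75%, three 90%, and four 95%, however many categories there are.

In the optimal taxonomy, each role is a fixed target for percentage margin times in-store elasticity. Roles of this form are also optimal for log-concave demand, where four of them guarantee 93%. With linear demand, tailoring the targets to the store leaves the two-role guarantee unchanged and, as $k$ grows, divides the worst-case loss by a factor that tends to three.

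*Key words*: category management; category roles; pricing; retailing; store traffic; performance guarantees

## 1. Introduction

> I might make only half the profit per item, but because I was selling three times as many, the overall profit was much greater. (Walton 1992)

A retailer that cares about repeat visits should give up some margin, and it should give up different amounts in different categories. Fox, Postrel, and Semple (2009), hereafter FPS, derive these amounts from a dynamic model of store traffic. Their solution gives every category its own discount. They then summarize it in four roles, which they offer as a heuristic without a pricing rule or a bound on the profit lost.

This raises a question. If hundreds of categories must share a handful of pricing rules, what should the rules be, and how much of the optimal profit survives? The choice of rules matters. Roles defined as fixed percentage margins guarantee nothing. Pricing some categories at cost and the rest to maximize current profit guarantees only half of the optimum under concave demand.

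We report four results. The first three assume separate category demands, no below-cost categories, a nonincreasing quasiconvex traffic function, and one freely priced category.

First, we identify what a role should specify. For concave or log-concave demand, no definition of roles has a better guarantee than a list of targets for the *Ramsey number*, the product of percentage margin and in-store elasticity.

Second, we find the optimal targets and their exact guarantee for concave demand and every number of roles. With four roles the targets are about 0, 0.05, 0.23, and 0.64. They retain 95% of optimal profit with no loss of traffic.

Third, for linear demand, we measure the value of choosing the targets after studying the store. In the worst case it is zero with two roles, and it approaches two thirds of the loss with many roles.

Fourth, again for linear demand, we show that unrestricted loss leaders defeat any fixed number of roles, and we give guarantees for limited loss leaders and for complementary categories.

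Section 2 discusses earlier work, §3 presents the model and results, and §4 concludes. Proofs and numerical examples follow in two appendices.

## 2. Literature Review

Category roles are a standard part of category management (Blattberg and Fox 1995). Empirical studies show that the drivers of performance differ by role (Dhar et al. 2001) and identify the categories that influence store choice (Briesch et al. 2013). FPS derive roles from an optimization model. We know of no earlier bound on the cost of pricing by roles.

Little and Shapiro (1980) and Bliss (1988) study a retailer that maximizes profit while offering shoppers enough utility to keep their patronage. The optimal margins follow the logic of Ramsey (1927), which is the source of our use of margin times elasticity. These models let every product have its own margin.

A separate literature measures the cost of simple schemes. Wilson (1989) finds losses of order $1/k^2$ from using $k$ priority classes. Rogerson (2003) shows that a two-item procurement menu captures three quarters of the available gain in a uniform-quadratic model. Bergemann et al. (2022) show that one price earns half of the discriminatory profit when segment profits are concave on a common support.

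The closest question is that of Jin and Li (2026), who allow $k$ posted prices for buyers sharing a stock of one good. In a large-market limit they find a loss of order $1/k$, with exact constants for $k\le2$. Our categories share traffic rather than stock, and our roles equate Ramsey numbers rather than prices. For concave demand we obtain the exact constant for every $k$, and the loss is of order $1/k^2$.

Our proofs replace each profit curve by a polygon. For general concave functions, the number of pieces needed for a given relative error grows with the logarithm of the range (Magnanti and Stratila 2012). We show that curvature restrictions on demand remove this dependence and allow one set of breakpoints, stated in Ramsey numbers, to serve all demand curves.

We borrow four tools. Bounding a $\rho$-concave demand by a tangent curve follows Anderson and Renault (2003). Rounding all but one variable is familiar from the multiple-choice knapsack problem (Sinha and Zoltners 1979). Randomly shifted grids are standard and are also used by Jin and Li (2026). Finally, we use Zador's quantization theorem (Graf and Luschgy 2000).

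## 3. Model

### 3.1. Profit and Traffic

A store has $m$ categories. Category $i$ has wholesale price $w_i>0$, retail price $p_i$, and margin $x_i=p_i-w_i$. We write all functions in terms of margins.

**Assumption 1.** *Gross profit per visit is $\pi(\mathbf x)=\sum_i\pi_i(x_i)$, where $\pi_i(x)=xq_i(x)$. Each demand $q_i$ is continuous, nonnegative, and nonincreasing on $[0,\infty)$, with $q_i(0)>0$. Where it is positive, it is continuously differentiable, has $q_i'<0$, and is $\rho$-concave for a given $\rho\ge0$.*

Here $\rho$-concave means that $q_i^\rho$ is concave, or that $\ln q_i$ is concave if $\rho=0$. The case $\rho=1$ is concave demand, which includes the linear demand of FPS without cross-category effects. The case $\rho=0$ also admits logit, probit, and exponential demand.

Next period's traffic is this period's traffic times a factor $\phi(\mathbf x)\ge0$. Profits are discounted by $\gamma\in(0,1)$.

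**Assumption 2.** *On the set of positive prices, $\phi$ is continuous, nonincreasing, and quasiconvex, and $\sup\gamma\phi<1$.*

Any nonincreasing function of a price index $\boldsymbol\beta^T\mathbf p$ is quasiconvex, so the S-shaped and ramp functions of FPS qualify. An increasing function of an indirect utility is also quasiconvex.

**Assumption 3.** *No category is priced below cost: $\mathbf x\ge\mathbf 0$.*

By Proposition 1 of FPS, constant prices are optimal, and the optimal discounted profit per initial visit is

$$V^*=\max_{\mathbf x\ge\mathbf 0}V(\mathbf x),\qquad V(\mathbf x)=\frac{\pi(\mathbf x)}{1-\gamma\phi(\mathbf x)}.$$

The floor on prices does not affect this conclusion, because the bound $\pi\le V^*(1-\gamma\phi)$ telescopes along any admissible price path.

### 3.2. Roles and Their Guarantee

**Definition.** A *role* is any rule that determines a category's margin from its wholesale price and in-store demand curve. A *taxonomy* is a set of $k$ roles. A margin vector *follows* the taxonomy if every category, except at most one *balancing category*, is priced by one of the roles. The *guarantee* of the taxonomy is the infimum, over all stores satisfying Assumptions 1–3, of

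$$\sup\{V(\mathbf x):\mathbf x\text{ follows the taxonomy}\}\,/\,V^*.$$

Information about traffic therefore enters only through the assignment of categories to roles and through the balancing price. The balancing category lets the retailer hit a price index exactly, which matters when traffic falls steeply.

The definition admits many poor taxonomies. Suppose each role is a fixed percentage margin. In a store where demand vanishes before the smallest positive margin on the list, only the balancing category earns anything. With many identical categories and constant traffic, its share of the optimum tends to zero.

A better basis for roles is the Ramsey number

$$r_i(x)=-\frac{xq_i'(x)}{q_i(x)}.$$

Assumption 1 makes $q_i$ log-concave, so $r_i$ increases continuously and strictly from zero and is unbounded. Because $\pi_i'=q_i(1-r_i)$, current profit peaks at the *myopic margin* $\bar x_i$, where $r_i=1$. Profit is increasing and strictly concave on $[0,\bar x_i]$ and nonincreasing afterward.

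**Definition.** A *ladder* $\mathbf r$ is a list of rungs $0=r^0<r^1<\dots<r^{k-1}\le1$. Its role $j$ sets the margin at which the category's Ramsey number equals $r^j$.

A manager can check such a target using only the current margin and the current elasticity.

### 3.3. Two Roles

A special case shows the trade-off. Take many identical categories with profit $2x-x^2$, and two roles with margins $0$ and $v\le1$.

If traffic ignores prices, the optimum is $x=1$ in every category, and the roles earn the share $2v-v^2$. Suppose instead that traffic collapses once the average margin exceeds a small $\epsilon$. The optimum then earns about $2\epsilon$ per category. The roles can place only a fraction $\epsilon/v$ of the categories at $v$, so their share is about $1-v/2$.

The first store calls for a high $v$ and the second for a low one. The shares meet at $v=1/2$, where both equal $3/4$. We show next that no store with concave demands is worse for this ladder.

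### 3.4. Any Number of Roles

Define the *reference demand* $f(z)=\max(1-\rho z,0)^{1/\rho}$, with $f(z)=e^{-z}$ when $\rho=0$. Its profit is $g(z)=zf(z)$, and its myopic margin is $\bar z=1/(1+\rho)$. A ladder gives it the margins $z_j=r^j/(1+\rho r^j)$.

Let $\hat g$ interpolate $g$ linearly between the $z_j$ and remain constant after the last one. Define $\hat\pi_i$ in the same way from the role margins of category $i$. These functions are concave and nondecreasing. Put

$$\alpha(\mathbf r)=\inf_{0<z\le\bar z}\frac{\hat g(z)}{g(z)}.$$

The main step is to show that the reference demand is the hardest to approximate.

**Lemma 1 (Comparison).** *Under Assumption 1, every ladder satisfies $\hat\pi_i(x)\ge\alpha(\mathbf r)\,\pi_i(x)$ for all $i$ and all $x\ge0$.*

Proof. See Appendix 1.

**Proposition 1 (Optimality of Ladders).** *Let Assumptions 1–3 hold.*

(i) *For every ladder $\mathbf r$ and every $\mathbf x^*\ge\mathbf 0$, some $\mathbf x$ that follows the ladder has $\pi(\mathbf x)\ge\alpha(\mathbf r)\pi(\mathbf x^*)$ and $\phi(\mathbf x)\ge\phi(\mathbf x^*)$.*

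(ii) *The guarantee of the ladder is exactly $\alpha(\mathbf r)$.*

(iii) *For every taxonomy of $k$ roles, some ladder with at most $k$ rungs has a guarantee at least as large.*

(iv) *If $\phi$ is convex, the ladder earns at least $\alpha(\mathbf r)V^*$ without a balancing category.*

Proof. See Appendix 1.

Part (i) can be applied period by period, so the same share is also secured over a finite horizon. Part (iv) covers the ramp function of FPS, which is convex on positive prices.

Proposition 1 reduces the design of a taxonomy to the approximation of a single curve. For concave demand that problem has a closed-form solution.

**Proposition 2 (Concave Demand).** *Let Assumptions 1–3 hold with $\rho=1$. For $k\ge2$, put $\delta_k=90^\circ/(2k-1)$. The largest guarantee of any taxonomy of $k$ roles is*

$$\cos^2\delta_k.$$

*It is attained by exactly one ladder with $k$ rungs, namely*

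$$r^j=\tan^2(j\delta_k),\qquad j=0,\dots,k-1.$$

*The two roles "cost" and "myopic price" have guarantee $1/2$.*

Proof. See Appendix 1.

Table 1 lists these ladders. It also gives ladders for log-concave demand, which Appendix 2 shows to be within 0.1 percentage point of the best possible.

**Table 1. Ramsey-Number Targets and Guarantees (Guarantees Rounded Down)**

| Roles | Concave demand | Guarantee | Log-concave demand | Guarantee |
|---|---|---|---|---|
| 2 | 0, 1/3 | 75.0% | 0, 1/e | 69.2% |
| 3 | 0, 0.106, 0.528 | 90.4% | 0, 0.132, 0.570 | 87.6% |
| 4 | 0, 0.052, 0.232, 0.636 | 95.0% | 0, 0.0673, 0.280, 0.677 | 93.4% |

With linear demand, the four concave-demand roles charge about 0%, 10%, 38%, and 78% of the myopic margin. The rungs crowd together near cost, where a small error is large relative to the profit earned. No role charges the myopic price, because profit is flat there and a lower rung serves more stores well.

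When traffic depends on a price index, the assignment to roles is a sorting exercise. Call the move of one category from one rung to the next a *step*.

**Corollary.** *Let Assumptions 1–3 hold, and let $\phi$ depend only on $\boldsymbol\beta^T\mathbf p$, with $\boldsymbol\beta>\mathbf 0$. Start with all categories at cost. Raise margins continuously through the steps, in decreasing order of profit gained per unit of index. The best point on this path earns at least $\alpha(\mathbf r)V^*$. With linear demand, a category with a smaller $\beta_i/q_i(0)$ reaches each rung earlier.*

Proof. See Appendix 1.

FPS classify categories along two dimensions. With linear demand, our roles need only one ranking, by traffic sensitivity per unit of volume.

### 3.5. Roles Tailored to the Store

The ladders in Table 1 are fixed in advance. A retailer could instead choose any $k$ targets in $[0,1]$ after learning all of its demand and traffic parameters, again with one balancing category. Let $\tau_k$ be the infimum of the share of $V^*$ it can then earn, over stores with linear demands that satisfy Assumptions 1–3.

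**Proposition 3 (Tailoring).** *We have $\tau_2=3/4$ and*

$$\lim_{k\to\infty}\frac{1-\tau_k}{1-\cos^2\delta_k}=\frac13.$$

Proof. See Appendix 1.

Both losses are of order $1/k^2$. For large $k$, about $\sqrt3\,k$ standard roles therefore give the same protection as $k$ tailored ones.

### 3.6. Loss Leaders and Complements

If whole categories are sold below cost, store profit can be a small difference between large gains and large losses. Small pricing errors may then erase it. A guarantee survives when it accounts for the size of the losses.

**Proposition 4 (Loss Leaders).** *Keep Assumptions 1 and 2, let demands be linear (also at negative margins), and allow all positive prices.*

(i) *For every $k$ and $b>0$, there is a store in which no $k$ roles, tailored or not, earn more than the share $b$ of the optimum.*

(ii) *Extend the ladder of Proposition 2 by the rungs $-\tanh^2(j\kappa)$, $j=1,\dots,\ell$, where $\kappa>0$. Suppose these rungs give positive prices and that no category lies below the lowest rung at $\mathbf x^*$. If the profitable categories earn $G$ at $\mathbf x^*$ and the others lose $L$, then some $\mathbf x$ following the extended ladder has $\phi(\mathbf x)\ge\phi(\mathbf x^*)$ and*

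$$\pi(\mathbf x)\ge G\cos^2\delta_k-L\cosh^2\kappa.$$

Proof. See Appendix 1.

The cross-category effects in the evidence reviewed by FPS are complementarities. These can be accommodated by moving the top rung to the myopic price.

**Proposition 5 (Complements).** *Keep Assumption 2. Let $\pi(\mathbf x)=\frac12\mathbf x^TA\mathbf x+\mathbf c^T\mathbf x$, where $A$ is symmetric and negative definite with no positive entry, and suppose $\bar{\mathbf x}=-A^{-1}\mathbf c>\mathbf 0$. For $k\ge2$, put $\delta=90^\circ/(2k-2)$, and let role $j=0,\dots,k-1$ charge the fraction $2\sin^2(j\delta)$ of the myopic margin $\bar x_i$. For every $\mathbf x^*$ with $\mathbf 0\le\mathbf x^*\le\bar{\mathbf x}$, some $\mathbf x$ following these roles has $V(\mathbf x)\ge V(\mathbf x^*)\cos^2\delta$.*

Proof. See Appendix 1.

With four roles this share exceeds 93%. We do not claim that the bounds in Propositions 4(ii) and 5 are sharp.

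## 4. Conclusion, Limitations, and Future Research

Under our assumptions, a few well-defined roles capture most of the profit from optimal category pricing. The number needed does not grow with the assortment, the retailer's patience, or the steepness of the traffic response. The roles should be stated as targets for margin times elasticity.

The analysis has limits. Assigning categories to roles still requires knowledge of the traffic function, and we have not modeled estimation error. The guarantees concern gross profit and would be smaller as shares of profit net of fixed costs. They are also worst cases, and a particular store may lose much less (see Example 2).

Three questions remain open: the exact value of $\tau_k$ for $k\ge3$, the value of tailoring when demand is nonlinear, and the design of roles for substitutes. The last matters most for applying roles to items within a category.

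## Appendix 1. Proofs of Propositions

**Proof of Lemma 1.** Drop the category subscript, write $\alpha=\alpha(\mathbf r)\le1$, and let $x_j$ be the margin at rung $j$. The inequality $\hat g\ge\alpha g$ holds on all of $[0,\infty)$, because $g$ peaks at $\bar z$.

*Step 1: Lines above the reference curve.* Let $\mu_j$ be the slope of $\hat g$ between $z_j$ and $z_{j+1}$. The extension of this chord lies above the concave function $\hat g$, and hence above $\alpha g$. The tangent to $g$ at any rung lies above $g$ on $[0,\bar z]$ by concavity, and beyond $\bar z$ because its slope is nonnegative. Averaging a chord and a tangent shows that the following lines lie above $\alpha g$ on $[0,\infty)$:

- any line through $(z_j,g(z_j))$ with slope in $[\mu_j,g'(z_j)]$;
- any line through $(z_{j+1},g(z_{j+1}))$ with slope in $[g'(z_{j+1}),\mu_j]$.

*Step 2: Tangent demands.* The concave function $q^\rho$ (or $\ln q$) lies below its tangent at $x_j$. Hence there are $c_j,\sigma_j>0$ such that

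$$q(x)\le c_jf(x/\sigma_j)\qquad\text{for all }x\ge0,$$

with equal values and derivatives at $x_j$. The two demands have the same Ramsey number there, so $x_j=\sigma_jz_j$. It follows that $\pi(x)\le c_j\sigma_jg(x/\sigma_j)$, again with equal values and derivatives at $x_j$.

The number $c_j^\rho$ (or $\ln c_j$) is the intercept of the tangent at $x=0$. For a concave function, this intercept cannot fall as the point of tangency moves to the right. Thus $c_j\le c_{j+1}$.

*Step 3: The chords of $\pi$.* Let $\lambda$ be the slope of the chord of $\pi$ between $x_j$ and $x_{j+1}$. By concavity,

$$c_{j+1}g'(z_{j+1})=\pi'(x_{j+1})\le\lambda\le\pi'(x_j)=c_jg'(z_j).$$

Suppose $\lambda\ge c_j\mu_j$. Divide the horizontal axis by $\sigma_j$ and the vertical axis by $c_j\sigma_j$. The chord becomes a line of the first kind in Step 1. Its extension therefore lies above $\alpha c_j\sigma_jg(x/\sigma_j)\ge\alpha\pi(x)$.

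Otherwise $\lambda<c_j\mu_j\le c_{j+1}\mu_j$. Rescaling with $\sigma_{j+1}$ and $c_{j+1}$ now gives a line of the second kind, with the same conclusion.

Finally, at the top rung $j=k-1$,

$$\pi(x_j)=c_j\sigma_jg(z_j)\ge\alpha c_j\sigma_jg(\bar z)\ge\alpha\max\pi.$$

Every piece of $\hat\pi$ thus lies above $\alpha\pi$. □

We need two further lemmas. Neither uses Assumption 3.

**Lemma 2 (Rounding).** *Let Assumption 2 hold, and let $\mathbf x^\circ$ be a margin vector with positive prices.*

(a) *There is $\boldsymbol\beta\ge\mathbf 0$ such that, among positive prices, $\boldsymbol\beta^T\mathbf x\le\boldsymbol\beta^T\mathbf x^\circ$ implies $\phi(\mathbf x)\ge\phi(\mathbf x^\circ)$.*

(b) *Given compact intervals $I_i\ni x_i^\circ$, there is a random vector $\mathbf X\in\prod_iI_i$ with finitely many values and mean $\mathbf x^\circ$ such that $\boldsymbol\beta^T\mathbf X=\boldsymbol\beta^T\mathbf x^\circ$ and at most one $X_i$ is not an endpoint of $I_i$.*

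Proof. (a) The set $C=\{\mathbf x:\phi(\mathbf x)<\phi(\mathbf x^\circ)\}$ is open and convex and excludes $\mathbf x^\circ$. If it is empty, take $\boldsymbol\beta=\mathbf 0$. Otherwise separation gives $\boldsymbol\beta$ with $\boldsymbol\beta^T\mathbf x>\boldsymbol\beta^T\mathbf x^\circ$ on $C$. Raising a price never leaves $C$, so $\boldsymbol\beta\ge\mathbf 0$.

(b) Write $\mathbf x^\circ$ as a convex combination of the vertices of $\{\mathbf x\in\prod_iI_i:\boldsymbol\beta^T\mathbf x=\boldsymbol\beta^T\mathbf x^\circ\}$. A point with two interior coordinates can be moved both ways along a line within this polytope, so it is not a vertex. □

**Lemma 3 (Steep Traffic).** *Fix a profit function that is bounded above, a vector $\boldsymbol\beta\ge\mathbf 0$, a margin vector $\mathbf x^*$ with $\pi(\mathbf x^*)>0$, a set $S$ of margin vectors, and $b,\epsilon>0$. Suppose $\pi(\mathbf x)\le b\pi(\mathbf x^*)$ for all $\mathbf x\in S$ with $\boldsymbol\beta^T\mathbf x\le\boldsymbol\beta^T\mathbf x^*+\epsilon$. Then some $\gamma$ and $\phi$ satisfying Assumption 2 give $V(\mathbf x)\le bV(\mathbf x^*)$ for all $\mathbf x\in S$.*

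Proof. Let $\phi$ equal 1 when the index $\boldsymbol\beta^T\mathbf x$ is at most $\boldsymbol\beta^T\mathbf x^*$, equal 0 when it is at least $\boldsymbol\beta^T\mathbf x^*+\epsilon$, and be linear in between. Then $V(\mathbf x^*)=\pi(\mathbf x^*)/(1-\gamma)$. Vectors in $S$ that meet the index bound have $V\le b\pi(\mathbf x^*)/(1-\gamma)$. The others have $V\le\sup\pi$, which is smaller when $\gamma$ is close to 1. □

**Proof of Proposition 1.** (i) Form $\mathbf x^\circ$ by lowering every margin of $\mathbf x^*$ that is above the top rung to that rung. Then $\phi(\mathbf x^\circ)\ge\phi(\mathbf x^*)$ and $\hat\pi_i(x_i^\circ)=\hat\pi_i(x_i^*)$. Apply Lemma 2, with $I_i$ an interval between adjacent role margins that contains $x_i^\circ$ (or $I_i=\{0\}$ if $k=1$). Every value of $\mathbf X$ follows the ladder and has $\phi(\mathbf X)\ge\phi(\mathbf x^*)$. On $I_i$, the function $\hat\pi_i$ is affine and lies below $\pi_i$. By Lemma 1,

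$$E\,\pi(\mathbf X)\ge\sum_i\hat\pi_i(x_i^\circ)\ge\alpha(\mathbf r)\,\pi(\mathbf x^*).\tag{1}$$

Some value of $\mathbf X$ earns at least this mean.

(ii) and (iii). Part (i), with $\mathbf x^*$ optimal, shows that the ladder's guarantee is at least $\alpha(\mathbf r)$.

For the converse, take any taxonomy and $m\ge2$ identical categories with $w_i=1$ and demand $f$. The roles produce a set $Z$ of at most $k$ margins. Let the index be the average margin, and let $\mathbf x^*=(z,\dots,z)$ with $0<z\le\bar z$.

If $0\notin Z$, choose $z$ and $\epsilon$ with $z+\epsilon<\frac12\min Z$. No vector following the taxonomy has index at most $z+\epsilon$. Lemma 3 applies with every $b>0$, so the guarantee is zero.

If $0\in Z$, replace each margin above $\bar z$ by $\bar z$. This lowers the index and raises profit. The resulting margins are those of a ladder $\mathbf r$ with at most $k$ rungs, and a ladder is left unchanged. By Jensen's inequality, a vector that follows the taxonomy and has index at most $z+\epsilon$ earns at most

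$$(m-1)\,\hat g\!\left(\frac{m(z+\epsilon)}{m-1}\right)+g(\bar z).$$

Divide by $\pi(\mathbf x^*)=mg(z)$, apply Lemma 3, and let $m\to\infty$ and $\epsilon\to0$. The guarantee is at most $\hat g(z)/g(z)$ for every $z$, and hence at most $\alpha(\mathbf r)$.

(iv) Take $\mathbf x^*$ optimal, and round every $x_i^\circ$ at random to an endpoint of $I_i$, preserving its mean. Inequality (1) still holds. Convexity gives $E[1-\gamma\phi(\mathbf X)]\le1-\gamma\phi(\mathbf x^*)$. The largest value of $V(\mathbf X)$ is at least $E\pi(\mathbf X)/E[1-\gamma\phi(\mathbf X)]\ge\alpha(\mathbf r)V^*$. □

**Proof of Proposition 2.** Here $g(z)=z(1-z)$ and $\bar z=1/2$. Write $r^j=\tan^2t_j$ with $0=t_0<\dots<t_{k-1}\le45^\circ$, so that $z_j=\sin^2t_j$.

The chord of $g$ between $u$ and $v$ is $uv(1-z)+(1-u)(1-v)z$. Its ratio to $g(z)$ is

$$\frac{uv}{z}+\frac{(1-u)(1-v)}{1-z}.\tag{2}$$

For $u=\sin^2t$ and $v=\sin^2t'$, the Cauchy–Schwarz inequality shows that (2) is at least

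$$\left(\sqrt{uv}+\sqrt{(1-u)(1-v)}\right)^2=\cos^2(t'-t).\tag{3}$$

Equality holds when $z/(1-z)=\tan t\tan t'$, at a point between $u$ and $v$. If $u=0$, it holds in the limit $z\to0$.

Above the top rung, the smallest ratio is $g(z_{k-1})/g(1/2)=\cos^2(90^\circ-2t_{k-1})$. Therefore

$$\alpha(\mathbf r)=\cos^2\max\{t_1-t_0,\ \dots,\ t_{k-1}-t_{k-2},\ 90^\circ-2t_{k-1}\}.$$

Count each of the first $k-1$ angles twice and the last once. These $2k-1$ angles sum to $90^\circ$, so the largest is at least $\delta_k$, with equality exactly when $t_j=j\delta_k$ for all $j$. Fewer rungs do worse, and Proposition 1(iii) extends the bound to all taxonomies. The ladder $(0,1)$ has $t_1=45^\circ$ and guarantee $1/2$. □

**Proof of the Corollary.** Strict concavity puts the steps of each category in their natural order, so every point on the path follows the ladder. The path is the greedy solution of a fractional knapsack problem. It therefore maximizes $\sum_i\hat\pi_i(x_i)$ at each index level it reaches. Take $\mathbf x^*$ optimal and $\mathbf x^\circ$ as in (1). At the level $\boldsymbol\beta^T\mathbf x^\circ$, the path earns at least $\alpha(\mathbf r)\pi(\mathbf x^*)$ per visit with no less traffic.

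With linear demand, step $j$ of category $i$ gains $(1-u_j-u_{j+1})q_i(0)/\beta_i$ per unit of index, where $u_j=r^j/(1+r^j)$. This gives the stated order. □

**Notation for linear demand.** Let $a_i=\pi_i(\bar x_i)$, and call $y_i=1-x_i/\bar x_i$ the *depth* of the discount. Margins above $\bar x_i$ can be lowered without loss of profit or traffic, so we take $y_i\ge0$. Then $\pi_i=a_i(1-y_i^2)$, and the Ramsey number is $(1-y_i)/(1+y_i)$. A common target is thus a common depth, and the rung $\tan^2t$ has depth $\cos2t$.

**Test stores.** Let $\nu$ be positive and continuous on $[0,Y]$, where $Y<2$, and put

$$D_k=\min_{Q\subset[0,Y],\ 1\le|Q|\le k}\int_0^Y\operatorname{dist}(y,Q)^2\,\nu(y)\,dy.$$

Zador's theorem in one dimension (Graf and Luschgy 2000, Theorem 6.2) states that

$$\lim_{k\to\infty}k^2D_k=\frac1{12}\left(\int_0^Y\nu(y)^{1/3}dy\right)^3.\tag{4}$$

Cut $[0,Y]$ into $m$ equal intervals. Let $y_i^*$ be the midpoint of interval $i$ and $a_i$ its $\nu$-mass. Set $w_i=\bar x_i=1$, $x_i^*=1-y_i^*$, and $\beta_i=a_iy_i^*$. Expanding the squares gives

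$$\pi(\mathbf x^*)-\pi(\mathbf x)=\sum_ia_i(y_i-y_i^*)^2-2\boldsymbol\beta^T(\mathbf x-\mathbf x^*).$$

As $m\to\infty$, we have $\pi(\mathbf x^*)\to\int_0^Y(1-y^2)\nu(y)\,dy$ and $\max_ia_i\to0$. The sums $\sum_ia_i\operatorname{dist}(y_i^*,Q)^2$ converge to the corresponding integrals uniformly in $Q\subset[0,Y]$. Projecting a depth onto $[0,Y]$ only brings it closer to each $y_i^*$. Hence, for any $\epsilon>0$ and all large $m$,

$$\pi(\mathbf x)\le\pi(\mathbf x^*)-D_k+3\epsilon\tag{5}$$

whenever $\mathbf x$ uses at most $k$ depths outside one category and $\boldsymbol\beta^T\mathbf x\le\boldsymbol\beta^T\mathbf x^*+\epsilon$.

**Proof of Proposition 3.** *Two roles.* Proposition 2 gives $\tau_2\ge3/4$. For the reverse inequality, fix a small $\epsilon$ and take three groups of $n\ge\epsilon^{-2}$ categories with $w_i=\bar x_i=1$:

| Group | $a_i$ | $\beta_i$ | $x_i^*$ |
|---|---|---|---|
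| I | $1/n$ | $0$ | $1$ |
| II | $1/(n\epsilon)$ | $1/(n\epsilon)$ | $\epsilon$ |
| III | $\epsilon/n$ | $1/(n\epsilon^2)$ | $0$ |

Then $\pi(\mathbf x^*)=3-\epsilon$ and $\boldsymbol\beta^T\mathbf x^*=1$. Consider role margins $v_0\le v_1\le1$ and a vector with index at most $1+\epsilon$. Group III forces $v_0=O(\epsilon^2)$. Thus group III, the balancing category, and all categories at $v_0$ together earn $O(\epsilon)$.

The rest of group I earns at most $2v_1-v_1^2$. The rest of group II earns $2-v_1$ times its contribution to the index. Total profit is at most

$$2+v_1-v_1^2+O(\epsilon)\le9/4+O(\epsilon).$$

Lemma 3 gives $\tau_2\le3/4$.

For the limit, measure angles in radians and let $\Theta=\arcsin1$. Since $\sin^2\delta_k\sim\Theta^2/(4k^2)$, we must show that $k^2(1-\tau_k)\to\Theta^2/12$.

*Lower bound on the loss.* Use the test stores with $\nu(y)=(1-y^2)^{-3/2}$ and $Y<1$. Both $\int_0^Y\nu^{1/3}$ and $\int_0^Y(1-y^2)\nu$ equal $\arcsin Y$. For large $k$, (5) and Lemma 3 give $1-\tau_k\ge D_k/\arcsin Y$. By (4), $\liminf k^2(1-\tau_k)\ge(\arcsin Y)^2/12$. Let $Y\to1$.

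*Upper bound on the loss.* Take any store and an optimal $\mathbf x^*\le\bar{\mathbf x}$. Choose $\boldsymbol\beta$ by Lemma 2(a) at $\mathbf x^*$, and write $y_i^*=\sin\vartheta_i$ with $\vartheta_i\in[0,\Theta]$. Fix $\eta\in(0,\Theta/2)$ and a small $h>0$. Call category $i$ *inner* if $\eta<\vartheta_i<\Theta-\eta$, and *outer* otherwise.

On each of $[0,\eta]$ and $[\Theta-\eta,\Theta]$, place rungs at most $h/2$ apart in $\vartheta$, including the endpoints. This takes at most $4\eta/h+4$ rungs. Round the outer categories by Lemma 2(b), holding the inner ones fixed. Because $\vartheta=\Theta-2t$, (3) shows that some outcome loses at most the share $\sin^2(h/4)\le h^2/12$ of outer profit. It preserves the index and uses at most one balancing category.

Suppose there are inner categories, and let all sums below run over them. The vector $\mathbf x^*$ maximizes $\pi$ on $\{\mathbf 0\le\mathbf x\le\bar{\mathbf x}:\boldsymbol\beta^T\mathbf x\le\boldsymbol\beta^T\mathbf x^*\}$, because no point of this set has less traffic. The first-order conditions give a common $\lambda>0$ with $\lambda\beta_i\bar x_i=2a_iy_i^*$ for all inner $i$. The inner contribution to the index is therefore unchanged whenever

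$$\sum a_iy_i^*y_i=M,\qquad\text{where }M=\sum a_i(y_i^*)^2.\tag{6}$$

Let $P=\sum a_i\cos^2\vartheta_i$ be inner profit. Round each inner $\vartheta_i$ to the nearest point of a uniformly shifted grid of mesh $h$. The error $e_i$ is uniform on $[-h/2,h/2]$, and it changes the depth by at most $(\cos\vartheta_i+h)|e_i|$. Group together the categories that share a grid point, and let $Q_i$ be the $a$-weighted mean of $y^*$ in the group of $i$. There are at most $\Theta/h+2$ groups. Means minimize squared error, so for some shift

$$D:=\sum a_i(y_i^*-Q_i)^2\le\left(1+\frac h{\sin\eta}\right)^2\frac{h^2}{12}\,P.$$

Since $P\le M\cot^2\eta$, we have $D/M=O(h^2)$, uniformly over stores.

Now $\sum a_iy_i^*Q_i=\sum a_iQ_i^2=M-D$. The depths $y_i=Q_iM/(M-D)$ therefore satisfy (6). They lie in $[0,1]$ for small $h$, because $Q_i\le\cos\eta$. They reduce inner profit by

$$\frac{M^2}{M-D}-M=\frac{D}{1-D/M}\le(1+o(1))\frac{h^2}{12}P.$$

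We have used at most $(\Theta+4\eta)/h+6$ targets and lost no traffic. Taking $h=(\Theta+4\eta)/(k-6)$ gives $\limsup k^2(1-\tau_k)\le(\Theta+4\eta)^2/12$. Let $\eta\to0$. □

**Proof of Proposition 4.** (i) Use the test stores with $\nu\equiv1$ and $Y<\sqrt3$. All categories have the same cost and demand, so $k$ roles give at most $k$ depths. The limit of $\pi(\mathbf x^*)$ is $Y-Y^3/3>0$, which tends to zero as $Y\to\sqrt3$. Meanwhile $D_k=Y^3/(12k^2)$ stays bounded away from zero. For $Y$ near $\sqrt3$, small $\epsilon$, and large $m$, the right side of (5) is negative. Lemma 3 then applies with any $b>0$.

(ii) On the curve $g(z)=z(1-z)$, the added rungs lie at $z=-\sinh^2(j\kappa)$. Consider adjacent rungs with parameters $t$ and $t'=t+\kappa$, and put $C=\cosh t\cosh t'$ and $S=\sinh t\sinh t'$. For $z<0$, the ratio (2) is

$$\frac{C^2}{1+|z|}-\frac{S^2}{|z|}\le(C-S)^2=\cosh^2\kappa,$$

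again by Cauchy–Schwarz. Since $g(z)<0$, the chord is at least $g(z)\cosh^2\kappa$. Every linear-demand profit curve is a rescaling of $g$, so

$$\sum_i\hat\pi_i(x_i^*)\ge G\cos^2\delta_k-L\cosh^2\kappa.$$

Now round as in the proof of Proposition 1(i). □

**Proof of Proposition 5.** In terms of the depths $y_i=1-x_i/\bar x_i$,

$$\pi=\sum_{i,l}B_{il}(1-y_iy_l),\qquad B_{il}=-\tfrac12A_{il}\bar x_i\bar x_l\ge0.$$

The role depths $\cos(2j\delta)$ run from 1 to 0. Apply Lemma 2 at $\mathbf x^*$, with intervals between adjacent role margins, and let $Y_i$ be the random depths. If $Y_i$ lies between the adjacent role depths $u<v$, then

$$\operatorname{Var}Y_i\le(y_i^*-u)(v-y_i^*)\le\big(1-(y_i^*)^2\big)\sin^2\delta.$$

The second inequality follows from (3), because the middle term is the gap between $1-y^2$ and its chord. Hence

$$\operatorname{Cov}(Y_i,Y_l)\le\sqrt{\big(1-(y_i^*)^2\big)\big(1-(y_l^*)^2\big)}\,\sin^2\delta\le(1-y_i^*y_l^*)\sin^2\delta.$$

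Summing with the weights $B_{il}$ gives $E\pi(\mathbf X)\ge\pi(\mathbf x^*)\cos^2\delta\ge0$. Some value of $\mathbf X$ earns at least this much, and none has less traffic than $\mathbf x^*$. □

## Appendix 2. Numerical Examples

**Example 1. Ladders for log-concave demand.** Here $g(z)=ze^{-z}$ and $z_j=r^j$. The infimum of $\hat g/g$ is $e^{-z_1}$ on the first interval and $z_{k-1}e^{1-z_{k-1}}$ above the top rung. On an intermediate interval with chord $a+\mu z$, it is $(a/z+\mu)e^z$, evaluated at the positive root of $\mu z^2+az-a=0$.

| Ladder | Infima on successive intervals |
|---|---|
| 0, 1/e | 0.6922, 0.6922 |
| 0, 0.132, 0.570 | 0.8763, 0.8766, 0.8762 |
| 0, 0.0673, 0.280, 0.677 | 0.9349, 0.9346, 0.9350, 0.9351 |

The smallest entry in a row is that ladder's guarantee. The largest bounds the guarantee of every taxonomy with that many roles.

To see this, take a rival ladder with margins $z_j'$, adding rungs if it has fewer than $k$. If $z'_{k-1}\le z_{k-1}$, it does no better at $\bar z$. Otherwise take the first $j\ge1$ with $z_j'\ge z_j$. Then $[z'_{j-1},z'_j]$ contains $[z_{j-1},z_j]$, and by concavity the rival chord is no higher there. Proposition 1(iii) extends the bound to all taxonomies. In particular, the best two-role guarantee is exactly $e^{-1/e}$.

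**Example 2. A store with ramp traffic.** Take five categories with $w_i=0.3$ and $q_i(x)=\max(2-x,0)$, so that $\bar x_i=1$. Let

$$1-\gamma\phi(\mathbf x)=\min\{1,\ 0.0165+0.002x_1+0.006x_2+0.010x_3+0.014x_4+0.018x_5\}.$$

On $[0,1]^5$ we have $100(1-\gamma\phi(\mathbf x))=\pi(\mathbf x)+\|\mathbf x-\mathbf x^*\|^2$, where $\mathbf x^*$ is the first vector below. Thus $V^*=100$. None of the role-based vectors below uses a balancing category.

| Policy | Margins | $V$ |
|---|---|---|
| Optimal | 0.9, 0.7, 0.5, 0.3, 0.1 | 100.0 |
| Four roles of Proposition 2 | 0.777, 0.777, 0.377, 0.377, 0.099 | 98.7 |
| Two roles of Proposition 2 | 0.5, 0.5, 0.5, 0.5, 0 | 92.3 |
| Cost or myopic | 1, 1, 1, 0, 0 | 87.0 |
| Myopic | 1, 1, 1, 1, 1 | 75.2 |
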